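# THE SIZE OF RATIONAL MIXED-INTEGER MINIMIZATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a function of $n$ variables that has a rational mixed-integer minimization model, and let $C$ be the recession cone of the closed convex hull of its epigraph. If the epigraph can be described by $h$-bit generators, where $2^h\ge n+2$, the least number of inequalities in such a model equals the least number in a rational linear model of $C$, up to an additive $O(n^2h)$. The order of this term is best possible. If $f$ has finitely many rational linear pieces, the least binary length of a model is determined up to a polynomial by two quantities: the least length of a linear model of $C$, and the nondeterministic circuit complexity of the test $f(x)\le z$. An explicit convex function is shown to have short models with special ordered sets, or with the coefficient $\sqrt2$, although all of its rational mixed-integer models are exponentially large.

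AMS Subject Classification: 90C11, 90C60

Key Words: mixed-integer programming, representability, special ordered sets, extended formulations

## 1. Introduction

Our aim is to determine how large a mixed-integer program with rational coefficients must be if it is to replace a given cost function. To see what is involved, suppose that $2k$ workers will be divided into pairs in a manner outside our control, and that the pair $e$ incurs a cost $x_e$ that depends on our decisions. Guarding against the worst pairing leads to a problem

$$\min_{x,y}\ f_k(x)+\tilde f(y)\quad\text{s.t. linear constraints on }(x,y),$$

in which

$$f_k(x)=\max\Big\{\sum_{e\in\pi}x_e \;\Big|\; \pi \text{ is a perfect matching of } K_{2k}\Big\}.\tag{1.1}$$

The function $f_k$ is convex and piecewise-linear, and it can be evaluated in polynomial time. If $x$ is confined to the box $|x_e|\le1$, it has a rational mixed-integer minimization model (MIMM) of length polynomial in $k$.

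Now remove the bounds on $x$. A rational MIMM still exists, but we will see that every one has $2^{\Omega(k)}$ inequalities, however many integer variables it uses and however large its coefficients are. Polynomial length is regained if special ordered sets, or the coefficient $\sqrt2$, are admitted.

The known representability theorems do not detect this difference. Meyer, Thakkar and Hallman [15, Corollary 3.3] treat a function on a half-line that has a rational MIMM up to a rational breakpoint and is linear, with rational slope, beyond it. They prove that it has a rational MIMM exactly when it nowhere lies below the line through its last segment. Jeroslow [8] studied rational models on unbounded sets of integer points. Jeroslow and Lowe [9] then showed that the sets with rational models are the sums of a finite union of rational polytopes and a finitely generated integer monoid. An algebraic characterization appears in [2], and convex constraints are treated in [12] and [18]. These characterizations concern existence. The size bounds of [3] and [7] concern polytopes and restrict the number of integer variables, while those of [10] exclude auxiliary variables.

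We extend the criterion of [15] to $n$ variables and supplement it with matching upper and lower bounds on size. Write $C$ for the recession cone of the closed convex hull of the epigraph. For a function $f$ that has a rational MIMM, the two main results are as follows.

* **Number of inequalities (Theorems 3.5 and 3.6).** Suppose the epigraph has a description by $h$-bit generators, $2^h\ge n+2$. There may be exponentially many generators, and $f$ may have infinitely many pieces. Then the least number of inequalities is that of a smallest rational *linear* model of $C$, plus at most $O(n^2h)$. The order $n^2h$ cannot be lowered.

* **Binary length (Theorem 4.2).** Suppose $f$ has finitely many rational pieces. Then the least length is polynomially equivalent to the sum of the least length of a linear model of $C$ and the nondeterministic circuit complexity of testing $f(x)\le z$ at a specified finite precision. For models with special ordered sets the first summand disappears.

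Several ingredients are borrowed. Lemma 2.1 is Meyer's decomposition argument [13], and it gives the lower bounds in terms of $C$ at once. The existence criterion in Theorem 3.2 is close to a restatement of [9], and its construction follows the pattern of [15, Theorem 3.2]. We pass from real points to short rational points by the decomposition of Frank and Tardos [6]. Transfers of this kind between real and Boolean computation are due to Fournier and Koiran [5], and for sets of 0-1 vectors the link with nondeterministic circuits is folklore. Kolman, Koreček and Tiwary [11], and concurrent work that they discuss, recently obtained small $(\max,+,-)$ circuits for efficiently computable support functions of integral polytopes. Their result also yields a short special ordered set model for (1.1). Ours applies as well to nonconvex and discontinuous functions.

Section 2 contains definitions and modeling devices. Section 3 treats existence and the number of inequalities, section 4 treats length, and section 5 collects the conclusions.

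## 2. General Properties of Models

Throughout, $f:\mathbb R^n\to(-\infty,+\infty]$ is not identically $+\infty$, and

$$d=n+1,\qquad D=n+2,\qquad E=\{(x,z)\mid z\ge f(x)\}\subseteq\mathbb R^d.$$

A function given on a subset is extended by $+\infty$. The recession cone of the closed convex hull of $E$ is denoted by $C$. We write $|\cdot|$ for the maximum norm, $\operatorname{intcone}W$ for the set of non-negative integer combinations of $W$, and $\operatorname{poly}(\cdot)$ for a polynomial bound that does not depend on $f$.

A *model* of a set in $\mathbb R^d$ is a finite system of linear equations and weak inequalities in a point $p$ and auxiliary variables, some of the latter integer, that is solvable exactly for the points $p$ of the set. A *MIMM* for $f$ is a model of $E$. Minimizing $z$ over it gives $f(x)$. Conversely, a MIMM in the sense of [15] with objective $z'$ becomes a model of $E$ when the inequality $z\ge z'$ is added.

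A model is *linear* if it has no integer variables. As in [15], it is *rational* if its coefficient matrix is rational; the right-hand side may be real. An *SOS model* is a linear system with rational data, together with conditions that certain lists of variables have at most one nonzero member (special ordered sets of type 1).

We use two measures of size.

* $m(f)$ and $m_{LP}(C)$ are the least numbers of inequalities in a rational MIMM for $f$ and in a rational linear model of $C$. Bounds and sign restrictions count as inequalities.
* $\ell(f)$, $\ell_{SOS}(f)$ and $\ell_{LP}(C)$ are the least *lengths* of a MIMM for $f$, an SOS model of $E$, and a linear model of $C$. Length is defined for models whose data are all rational. It is the number of bits needed to write the model, zero entries included.

For a finite set $V\subseteq\mathbb Z^D$ of vectors with non-negative first coordinates, put $P(V)=\{p\mid(1,p)\in\operatorname{cone}V\}$. These sets are exactly the rational polyhedra. A *description* of $f$ is an identity

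$$E=\big(P(V_1)\cup\dots\cup P(V_I)\big)+\operatorname{intcone}W,\tag{2.1}$$

where the $P(V_i)$ are nonempty and $W\subseteq\mathbb Z^d$ is finite. It has *height* $h$, an integer, if $2^h\ge D$ and all entries of its vectors are less than $2^h$ in absolute value. Its *directions* are the elements of $W$ and the vectors $r$ with $(0,r)$ in some $V_i$.

The directions generate $C$. Indeed, $E$ lies in the sum of a polytope and the cone they generate, and for each direction $r$ it contains a progression $p,p+r,p+2r,\dots$. The same argument applies when the bounded parts of the pieces are not rational.

We call $f$ *piecewise-linear* if $E$ is a finite union of polyhedra. These are the functions characterized in [15, Theorem 4.1]. If the polyhedra can be taken rational, $f$ is *rational piecewise-linear*, and $h(f)$ denotes the least height of a description with $W=\emptyset$. A polyhedron has *rational normals* if it has the form $\{p\mid Ap\le b\}$ with $A$ rational and $b$ real.

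The following consequence of Cramer's rule will be used repeatedly (see [17, Chapters 10 and 17]).

**(F)** Let $A$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value. A nonempty polyhedron $\{w\mid Aw\le b\}$ equals $\operatorname{conv}Y+\operatorname{cone}G$ for finite sets $Y$ and $G$. Here $G$ consists of integer vectors of norm at most $\Delta$ and generates $\{w\mid Aw\le0\}$. Each point of $Y$ has norm at most $N\Delta|b|$, and if $b$ is integer its coordinates have a common denominator at most $\Delta$.

**Lemma 2.1.** *Consider a solvable mixed-integer system $Aw\le b$, with $A,N,\Delta$ as in (F).*

*(a) It has a solution of norm at most $N\Delta(|b|+1)$.*

*(b) If it is a model of $E$, then $E=B+\operatorname{intcone}W$, where $B$ is a finite union of polytopes with rational normals and $W\subseteq\mathbb Z^d$ is a finite set generating $C$. If the model has length $L$, this is a description of height $\operatorname{poly}(L)$.*

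*(c) If it is a model of $E$, then replacing $b$ by $0$ and dropping integrality gives a linear model of $C$.*

**Proof.** Let $X$ be the set of mixed-integer solutions. Clearly $X+g\subseteq X$ for $g\in G$. By Carathéodory's theorem, any $w\in X$ is the sum of a point of $\operatorname{conv}Y$ and at most $N$ terms $\lambda_gg$ with $\lambda_g\ge0$. Then $w-\sum\lfloor\lambda_g\rfloor g$ belongs to $X$ and satisfies the bound in (a).

Hence $X=X_0+\operatorname{intcone}G$, where $X_0$ is the set of solutions satisfying that bound. The set $X_0$ is a finite union of polytopes, one for each value of the integer variables. Let $B$ and $W$ be the projections of $X_0$ and $G$. Fourier–Motzkin elimination preserves rational normals, and (F), applied to the polytopes of $X_0$, bounds the height. Finally, $C=\operatorname{cone}W$ is the projection of $\{w\mid Aw\le0\}$. ∎

We will need to multiply a 0-1 variable $\delta$ by a variable $\lambda\ge0$. Write $\lambda=y+y'$ with $y,y'\ge0$. Any one of the following conditions forces $y=\delta\lambda$:

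$$y\le\beta\delta,\qquad y'\le\beta(1-\delta);\tag{2.2}$$

$$(y,1-\delta)\text{ and }(y',\delta)\text{ are special ordered sets};\tag{2.3}$$

$$y\le u,\quad y'\le u',\quad 0\le\sqrt2u-t\le\delta,\quad 0\le\sqrt2u'-t'\le1-\delta,\quad u,u',t,t'\text{ integer}.\tag{2.4}$$

The standard condition (2.2) admits exactly the values $\lambda\le\beta$. The other two, whose devices come from [15] and [14], admit every $\lambda\ge0$.

An integer in $[-2^s,2^s)$ will be coded as $-2^s+\sum_{i=0}^s2^i\delta_i$, so multiplying it by $\lambda$ takes $s+1$ such products. In an SOS model, $\delta$ is made a 0-1 variable by declaring $(\delta,\delta')$ a special ordered set, where $\delta+\delta'=1$.

The next device stores a table in the digits of one coefficient. The idea is familiar as bit extraction (compare [1]).

**Lemma 2.2.** *Every set $\Sigma\subseteq\{0,1\}^s$ has a model with rational data and at most $6s+2$ inequalities.*

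**Proof.** Take 0-1 variables $\delta_1,\dots,\delta_s$ and put $\iota(\delta)=\sum_i2^{i-1}\delta_i$. Impose

$$y_0=1,\qquad y_i=y_{i-1}+\big(2^{2^{i-1}}-1\big)\delta_iy_{i-1}\quad(i=1,\dots,s),$$

expressing the products by (2.2) with $\beta=2^{2^s}$. So far there are $6s$ inequalities, and $y_s=2^{\iota(\delta)}$.

Let $\alpha=\sum_{\delta'\in\Sigma}2^{-\iota(\delta')-1}$. In $\alpha y_s$, the terms with $\iota(\delta')<\iota(\delta)$ are integers. The term with $\delta'=\delta$, if present, is $1/2$. The remaining terms sum to less than $1/2$. All terms are multiples of $1/\beta$. Thus $\delta\in\Sigma$ if and only if $1/2\le\alpha y_s-t\le1-1/\beta$ for some integer $t$. ∎

## 3. Existence and Size of Rational MIMM's

A vector $r$ is a *period* if $E+r\subseteq E$. Sums of periods are periods. A positive integer $K$ is a *modulus* of $f$ if $Ku$ is a period for every $u\in C\cap\mathbb Z^d$, that is, if

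$$f(x+Ks)\le f(x)+Kc\quad\text{for all }x\in\mathbb R^n\text{ and all integer }(s,c)\in C.\tag{3.1}$$

**Lemma 3.1.** *Let $f$ have a rational MIMM. Then $f$ has a modulus. If $f$ is piecewise-linear, then $E$ is a finite union of polyhedra with rational normals. If moreover the MIMM has length $L$, then $f$ is rational piecewise-linear and $h(f)\le\operatorname{poly}(L)$.*

**Proof.** Take $B$ and $W$ from Lemma 2.1. The elements of $W$ are periods. An integer vector in $C$ is a non-negative combination of linearly independent elements of $W$. By Cramer's rule, the coefficients become integers when multiplied by some nonzero subdeterminant of the matrix with columns $W$. A positive common multiple of these subdeterminants is therefore a modulus.

Now let $f$ be piecewise-linear, and let $r\in W$, $p\in B$ and $\theta\in[0,1]$. The set $\{t\ge0\mid p+tr\in E\}$ is a finite union of intervals containing every non-negative integer, so it contains a half-line. Hence the conditions

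$$p+(\theta+k)r\in E,\qquad k\ge0\text{ integer}$$

can be satisfied. Substitution into the MIMM turns them into a mixed-integer system in $k$ and the auxiliary variables. Its matrix does not depend on $(p,\theta)$, and its right-hand side is bounded uniformly in $(p,\theta)$. By Lemma 2.1(a) it has a solution with $k\le T$, for an integer $T$ independent of $p,\theta,r$. For a model of length $L$ we may take $T\le2^{\operatorname{poly}(L)}$.

Since $r$ is a period, $p+tr\in E$ for all real $t\ge T$. Since $E=B+\operatorname{intcone}W$, every such $tr$ is a period. Consequently

$$E=\bigcup\Big(B+\sum_{r\in W}k_rr+\operatorname{cone}\{r\in W\mid k_r=T\}\Big),$$

the union being over all choices of integers $0\le k_r\le T$. This is a finite union of polyhedra with rational normals. For a model of length $L$, the set $W$ has at most $2^{\operatorname{poly}(L)}$ elements, so the integer translations have norm at most $2^{\operatorname{poly}(L)}$. This bounds the height. ∎

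**Theorem 3.2.** *A piecewise-linear function has a rational MIMM if and only if it has a modulus and $E$ is a finite union of polyhedra with rational normals.*

**Proof.** Necessity is contained in Lemma 3.1. For sufficiency, write the nonempty pieces as $B_i+\operatorname{cone}R_i$, with $B_i$ a polytope and $R_i\subseteq\mathbb Z^d$ finite. The set $R=\bigcup R_i$ generates $C$. Let $K$ be a modulus, and choose an integer

$$\rho\ge\max_i\max_{q\in B_i}|q|+K\sum_{r\in R}|r|.\tag{3.2}$$

Let $E_0$ be any subset of $E$ that contains all points of $E$ of norm at most $\rho$. We claim that $p\in E$ if and only if the system

$$p=p_0+Ku,\qquad p_0\in E_0,\qquad u\in C,\qquad u\text{ integer}\tag{3.3}$$

is solvable. A solution has $p\in E$ because $K$ is a modulus. Conversely, if $p=q+\sum_{r\in R_i}\lambda_rr$ with $q\in B_i$ and $\lambda_r\ge0$, take $u=\sum\lfloor\lambda_r/K\rfloor r$.

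It remains to model one such $E_0$. If the pieces are $\{p\mid A_ip\le b_i\}$ with $A_i$ rational, use $|p_0|\le\rho$ and $A_ip_0\le b_i+\beta(1-\delta_i)\mathbf 1$. Here the $\delta_i$ are 0-1 variables summing to $1$, and $\beta$ is a large integer. ∎

To recover [15, Corollary 3.3], let $f$ be piecewise-linear on a half-line and equal to $cx+e$ for large $x$, with $c$ rational. Then $C$ is generated by $(1,c)$ and $(0,1)$, and for large $K$ condition (3.1) reduces to $f(x)\ge cx+e$.

We show next that if a modulus exists, there is one with few digits. Given a description of height $h$, call $c\in\mathbb Z^D$ *short* if $\sum|c_i|\le2^{2Dh}$. Applying (F) to the dual cone of $\operatorname{cone}V_i$, and using $D\cdot D!\le D^D\le2^{Dh}$, we find that

$$\text{each }\operatorname{cone}V_i\text{ is defined by inequalities }c\cdot y\ge0\text{ with }c\text{ short}.\tag{3.4}$$

**Lemma 3.3.** *Let $f$ have a description of height $h$ with $W=\emptyset$. Suppose that every direction has arbitrarily large positive multiples that are periods, as happens when $f$ has a modulus. Then $tr$ is a period for every direction $r$ and every real $t>2^{3D^2h}$. Moreover $K=2^{4D^2h}$ is a modulus, and $\rho=2^{5D^2h}$ satisfies (3.2).*

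**Proof.** For a direction $r$, consider

$$U_r=\{(p,t)\mid p\in E,\ t\ge0,\ p+tr\notin E\}.$$

By (3.4), this is a finite union of convex sets. Each is defined by weak and strict inequalities in $D$ unknowns, with integer data of absolute value at most $2^{2Dh+h}$.

If $t$ were unbounded on one of these sets, it would take every large value there, contrary to the hypothesis. On each nonempty one, the supremum of $t$ is thus the finite value of the linear program obtained by relaxing the strict inequalities. By Cramer's rule this value is at most $D!\,2^{D(2Dh+h)}\le2^{3D^2h}$. This proves the first assertion.

A nonzero $u\in C\cap\mathbb Z^d$ is a positive combination $\sum\lambda_jr_j$ of linearly independent directions. Cramer's rule gives $\lambda_j\ge2^{-2Dh}$. Since $D\ge3$, we have $K\lambda_j>2^{3D^2h}$, so $Ku$ is a period. Finally, there are at most $2^{d(h+1)}$ directions, so the right side of (3.2) is at most $2^h+K2^{d(h+1)+h}\le\rho$. ∎

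One consequence is that existence can be tested two variables at a time.

**Corollary 3.4.** *A rational piecewise-linear function has a rational MIMM if and only if its restriction to every rational affine subspace of dimension at most two that meets its domain has one.*

**Proof.** For necessity, add the equations of the subspace to the MIMM.

For sufficiency, we use the following consequence of Lemmas 3.1 and 3.3. If the epigraph of one of the restrictions contains a half-line with direction $r$, then all large multiples of $r$ are periods of that epigraph. This holds because $r$ is a non-negative combination of the directions of the restriction.

Let $r$ be a direction of a description of $f$ with $W=\emptyset$, and let $q$ be a rational point with $q+tr\in E$ for all $t\ge0$. Suppose that $t$ is unbounded on $U_r$. Then $U_r$ contains a half-line $(p+\tau a,\ t_0+\tau)$, $\tau\ge0$, with $p,a,t_0$ rational.

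Restrict $f$ to the affine hull of the $x$-parts of $q,q+r,p$. This shows that $p+tr\in E$ for large $t$. Next restrict $f$ to the affine hull of the $x$-parts of $p,p+a,p+r$. This shows that $p+\tau a+(t_0+\tau)r\in E$ for large $\tau$, a contradiction. Hence Lemma 3.3 and Theorem 3.2 apply to $f$. ∎

Lines would not suffice. Let $f(x)=\max\{0,1-|x_1-x_2|\}$ on $\mathbb R^2_+$. On every half-line in the quadrant, $f$ is either constant, or non-negative and eventually zero. Its restrictions to rational lines therefore have rational MIMM's. But $(1,0,0)\in C$ and $f(K,K)>f(0,K)$ for every positive integer $K$, so $f$ has no modulus.

We come now to the first main result. It does not assume finitely many pieces. By Lemma 2.1(b), it applies to every function that has a MIMM with rational data.

**Theorem 3.5.** *If $f$ has a rational MIMM and a description of height $h$, then*

$$m_{LP}(C)\ \le\ m(f)\ \le\ m_{LP}(C)+O(n^2h),$$

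*with an absolute implied constant.*

**Proof.** The lower bound is Lemma 2.1(c). For the upper bound, take a description (2.1) of height $h$ and a modulus $K$.

A standard exchange argument shows that every element of $\operatorname{intcone}W$ has the form

$$a+\sum_{j=1}^dk_jw_j,\qquad w_j\in W\cup\{0\},\quad k_j\in\mathbb Z_+,\quad a\in\operatorname{intcone}W,\quad|a|<2^{5Dh}.\tag{3.5}$$

To see this, choose its lexicographically least vector of non-negative integer coefficients $(k_w)_{w\in W}$, and put $\Delta=2^{2dh}\ge d!\,2^{dh}$. Suppose the vectors $w$ with $k_w\ge\Delta$ were linearly dependent. Cramer's rule would give a nonzero integer relation among them with coefficients at most $\Delta$ in absolute value. Subtracting this relation, signed so that its first nonzero coefficient is positive, would contradict minimality. So there are at most $d$ such vectors. The other terms have a sum of norm at most $2^{d(h+1)}\Delta2^h<2^{5Dh}$, which proves (3.5).

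Call $(v_1,\dots,v_D;\,a;\,w_1,\dots,w_d)$ a *tile* if the $v_j$ all belong to one $V_i$, repetitions being allowed, and $a$ and the $w_j$ are as in (3.5). A tile is coded by $O(n^2h)$ bits. Consider the system

$$\begin{aligned}
&(v_1,\dots,v_D;\,a;\,w_1,\dots,w_d)\text{ is a tile},\\
&(1,q)=\sum_j\lambda_jv_j,\qquad p=q+a+\sum_jk_jw_j+Ku,\\
&0\le\lambda_j\le K,\qquad 0\le k_j\le K,\qquad u\in C,\qquad k_j,\,u\text{ integer}.
\end{aligned}\tag{3.6}$$

In any solution, $p-Ku\in E$ by (2.1), and hence $p\in E$.

Conversely, let $p\in E$. Carathéodory's theorem and (3.5) give values with $u=0$ that satisfy everything except possibly the upper bounds. If $v_j$ has a positive first coordinate, then $\lambda_j\le1$. Every other $\lambda_j$, and every $k_j$, multiplies an integer vector of $C$. Reducing these multipliers modulo $K$ and placing the excess in $Ku$ gives a solution of (3.6).

By Lemma 2.2, the first line of (3.6) takes $O(n^2h)$ inequalities. The second line involves $O(n^2h)$ products of a bit with a variable in $[0,K]$, and each takes four inequalities by (2.2). The condition $u\in C$ takes $m_{LP}(C)$ inequalities. ∎

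If we delete $u$ and the upper bounds from (3.6) and use (2.4) for the products, no modulus is needed. Thus every function with a description of height $h$ has a MIMM with $O(n^2h)$ inequalities whose only irrational coefficient is $\sqrt2$. The next theorem shows that the order $n^2h$ cannot be lowered in either result.

**Theorem 3.6.** *For all integers $n\ge2$ and $h$ with $2^h\ge n+2$, there is a function with a rational MIMM, a description of height $h$, and $m_{LP}(C)=1$, for which every MIMM, rational or not, has at least $h\lfloor n^2/4\rfloor$ inequalities.*

**Proof.** Put $k=\lfloor n/2\rfloor$. For each $(n-k)\times k$ matrix $H$ with entries in $\{0,\dots,2^h-1\}$, let

$$S_H=\Big\{(\xi,H\xi)\ \Big|\ \xi\in\mathbb R^k_+,\ \sum\xi_i\le1\Big\}.$$

Let $f$ be $0$ on the union of these simplices and $+\infty$ elsewhere. It has a description of height $h$, the cone $C$ is the vertical ray, and Theorem 3.2 provides a rational MIMM.

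Take any MIMM for $f$ with $m$ inequalities. Each feasible value of the integer variables leaves a polyhedron in the continuous variables. The linear space parallel to its affine hull depends only on which inequalities are tight throughout it. The projections of these polyhedra to $x$-space therefore have at most $2^m$ different parallel spaces.

The projections lie in the domain of $f$, so each has dimension at most $k$. Countably many of them cover $S_H$, so one meets $S_H$ in a set of dimension $k$. Its parallel space is the graph of $H$. Hence $2^m\ge2^{hk(n-k)}$. ∎

## 4. Short MIMM's and Special Ordered Set Models

The coefficients produced by Lemma 2.2 have exponentially many digits. Once digits are counted, the difficulty of computing $f$ must enter. In this section we show that, for rational piecewise-linear functions, it is the only further obstacle.

Let $f$ be rational piecewise-linear, and put $h=h(f)$ and $\sigma=3D^3h$. Call $(y_0,y')\in\mathbb R\times\mathbb R^d$ *feasible* if $y_0>0$ and $y'/y_0\in E$. By (3.4), the feasibility of a vector $y$ depends only on the signs of $c\cdot y$ for short $c$.

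A nondeterministic Boolean circuit has ordinary inputs and guess inputs, and it accepts an input if some guess produces the output $1$. Define $\nu(f)$ to be the least size, counting inputs and gates, of such a circuit that accepts exactly the codes of the feasible integer vectors in $[-2^\sigma,2^\sigma)^D$. Since inputs are counted, $\nu(f)\ge D\sigma$.

For a family of functions, $\nu$ is polynomially bounded whenever $n$ and $h$ are polynomially bounded and the test $f(x)\le z$ at rational points is in NP, or merely in NP/poly.

The number $\nu(f)$ refers to finitely many points, whereas a model must be correct at all real points. To connect the two, put

$$Q=2^{2Dh+1},\qquad M=Q^{D+1}.$$

A *chain* is a list $v_1,\dots,v_D$ of vectors in $\mathbb Z^D$ of norm at most $Q^D$, in which $v_1\ne0$ and any zero vectors come last. *Weights* for the chain are numbers satisfying

$$\lambda_1,\dots,\lambda_D\ge0,\qquad Q\,|v_{j+1}|\,\lambda_{j+1}\le\lambda_j\quad(j<D).\tag{4.1}$$

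They are *proper* if $\lambda_j>0$ whenever $v_j\ne0$. The numbers $\lambda_j^*=M^{D-j}$ are proper weights for every chain. The integer vector $y^*=\sum\lambda_j^*v_j$ is the *representative* of the chain. Since $D\ge3$ and $h\ge2$,

$$|y^*|\le2M^{D-1}Q^D<M^D=2^{D(D+1)(2Dh+1)}\le2^\sigma.$$

The following lemma is the decomposition of Frank and Tardos [6], in the form we need.

**Lemma 4.1.** *(a) Every nonzero $y\in\mathbb R^D$ equals $\sum\lambda_jv_j$ for some chain and some proper weights $\lambda_j\le|y|$.*

*(b) For any chain and any proper weights, $\sum\lambda_jv_j$ is feasible if and only if the representative is feasible.*

**Proof.** (a) Dirichlet's approximation theorem gives an integer $q$ with $1\le q\le Q^D$ and a vector $v_1\in\mathbb Z^D$ within distance $1/Q$ of $qy/|y|$. The approximation is exact in every coordinate where $y_i=0$ or $|y_i|=|y|$, and $|v_1|=q$.

Put $\lambda_1=|y|/q$, so that $\lambda_1|v_1|=|y|$. The remainder $y-\lambda_1v_1$ has smaller support than $y$ and norm at most $\lambda_1/Q$. If it is nonzero, repeat the step on it. Its norm is then $\lambda_2|v_2|$, which gives the first inequality between weights in (4.1), and so on. The process ends after at most $D$ steps. Complete the lists with zeros.

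(b) Let $c$ be short. If every $c\cdot v_j$ is zero, then $c$ annihilates both vectors. Otherwise let $j$ be the first index with $c\cdot v_j\ne0$. Nonzero integer vectors have norm at least $1$, so (4.1) gives $\lambda_i|v_i|\le Q^{j-i}\lambda_j$ for $i>j$. Therefore

$$\Big|\sum_{i>j}\lambda_i\,c\cdot v_i\Big|\le\frac Q2\cdot\frac{\lambda_j}{Q-1}<\lambda_j\le|\lambda_j\,c\cdot v_j|.$$

Thus $c\cdot\sum\lambda_iv_i$ has the sign of $c\cdot v_j$ for all proper weights, including $\lambda^*$. ∎

Two quantities attached to $f$ are *polynomially equivalent* if each is bounded by a fixed polynomial in the other.

**Theorem 4.2.** *Let $f$ be rational piecewise-linear.*

*(a) $\ell_{SOS}(f)$ is polynomially equivalent to $\nu(f)$. There is also a MIMM for $f$ whose only irrational coefficient is $\sqrt2$ and whose length, counting $\sqrt2$ as one symbol, is $\operatorname{poly}(\nu(f))$.*

*(b) The function $f$ has a rational MIMM if and only if (3.1) holds with $K=2^{4D^2h(f)}$. In that case $\ell(f)$ is polynomially equivalent to*

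$$\nu(f)+\ell_{LP}(C).$$

**Proof.** The existence statement in (b) follows from Theorem 3.2 and Lemma 3.3.

*Lower bounds.* Suppose that $f$ has a MIMM of length $L$. Lemma 2.1(c) gives $\ell_{LP}(C)\le\operatorname{poly}(L)$. Lemma 3.1 gives $h(f)\le\operatorname{poly}(L)$, so $\sigma\le\operatorname{poly}(L)$. Testing an integer vector with $\sigma$-bit entries for feasibility thus amounts to deciding the solvability of a mixed-integer system of length $\operatorname{poly}(L)$. This problem is in NP, by Lemma 2.1(a) and the polynomial solvability of linear programs. Simulating its verifier by a circuit yields $\nu(f)\le\operatorname{poly}(L)$.

Suppose instead that $E$ has an SOS model of length $L$. Choosing the variable allowed to be nonzero in each special ordered set leaves a linear system. The set $E$ is the union of the projections of these systems, so $h(f)\le\operatorname{poly}(L)$ by (F). Membership is verified by guessing the choices and solving a linear program. Again $\nu(f)\le\operatorname{poly}(L)$.

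*Upper bounds.* We claim that $p\in E$ if and only if the following system is solvable:

$$\begin{aligned}
&v_1,\dots,v_D\text{ is a chain whose representative is feasible},\\
&(1,p)=\sum_j\lambda_jv_j,\qquad\lambda\text{ satisfies (4.1)}.
\end{aligned}\tag{4.2}$$

If $p\in E$, Lemma 4.1 gives a solution, and indeed one with all $\lambda_j\le\max\{1,|p|\}$. Conversely, take any solution. For $\varepsilon>0$ the weights $\lambda+\varepsilon\lambda^*$ are proper, so $(1,p)+\varepsilon y^*$ is feasible by Lemma 4.1(b). Since $E$ is closed, letting $\varepsilon\to0$ gives $p\in E$.

Code the entries of the $v_j$ and the numbers $|v_j|$ by 0-1 variables. A nondeterministic circuit of size $\operatorname{poly}(\nu(f))$ checks that these codes describe a chain and its norms, computes $y^*$, and tests $y^*$ for feasibility. Give each guess input and each gate a 0-1 variable, and fix the output at $1$. A negation is a linear equation. A conjunction $g=a\wedge b$ is expressed by $g\le a$, $g\le b$, $g\ge a+b-1$.

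The second line of (4.2) is now linear except for $\operatorname{poly}(D,h)$ products of a bit with some $\lambda_j$. Its coefficients have $\operatorname{poly}(D,h)$ digits. Expressing the products by (2.3) or by (2.4) proves (a).

For (b), express the products by (2.2) with $\beta=\rho=2^{5D^2h}$. This gives a model with rational data and length $\operatorname{poly}(\nu(f))$. The set $E_0$ that it represents is contained in $E$ and contains every point of $E$ of norm at most $\rho$. By Lemma 3.3, the system (3.3) with $K=2^{4D^2h}$ represents $E$. Expressing $u\in C$ by a shortest linear model of $C$ gives $\ell(f)\le\operatorname{poly}(\nu(f)+\ell_{LP}(C))$. ∎

A polyhedral union minimization model (PUMM) of [15] is a linear minimization model with the added condition that a vector of variables lies in a finite union of polyhedra. When these polyhedra are listed individually, passing to a rational MIMM is either impossible or inexpensive.

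**Corollary 4.3.** *Let $f$ have a PUMM with rational data and length $L$, in which the polyhedra of the union are listed explicitly. If $f$ has a rational MIMM, it has one of length $\operatorname{poly}(L)$.*

**Proof.** The set $E$ is the union of the projections of at most $L$ nonempty polyhedra, each given by a system of length $\operatorname{poly}(L)$. As in the preceding proof, $\nu(f)\le\operatorname{poly}(L)$. The cone $C$ is the sum of the projections of their recession cones, so $\ell_{LP}(C)\le\operatorname{poly}(L)$. Apply Theorem 4.2(b). ∎

SOS models represent the same rational piecewise-linear functions as PUMM's [15, section 4], but Corollary 4.3 fails for them. To see this, we return to the example of section 1. We use Rothvoss's theorem [16]: every linear model of the perfect matching polytope of $K_{2k}$ has $2^{\Omega(k)}$ inequalities.

**Corollary 4.4.** *Let $f_k$ be given by (1.1) on $\mathbb R^n$, where $n=k(2k-1)$.*

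*(a) The function $f_k$ has an SOS model, and a MIMM whose only irrational coefficient is $\sqrt2$, both of length $\operatorname{poly}(k)$. Its restriction to $|x|\le1$ has a rational MIMM of length $\operatorname{poly}(k)$.*

*(b) Every rational MIMM for $f_k$ has $2^{\Omega(k)}$ inequalities. The same holds for any $g:\mathbb R^n\to(-\infty,+\infty]$ such that $g(x)-f_k(x)=o(|x|)$ as $|x|\to\infty$ through integer points.*

**Proof.** (a) The epigraphs of $f_k$ and of its restriction are defined by inequalities with data in $\{0,\pm1\}$. By (F), both have descriptions of height $\operatorname{poly}(k)$. Edmonds's algorithm [4] then gives $\nu\le\operatorname{poly}(k)$ for both. For the restriction, $C$ is the vertical ray and (3.1) is trivial. Apply Theorem 4.2.

(b) Let $g$ have a rational MIMM with $m$ inequalities. Let $C$ be its cone and $K$ a modulus. We first show that $C$ is the epigraph of $f_k$.

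For integer $x\ne0$, the points $(jx,g(jx))/j$ tend to $(x,f_k(x))$ as $j\to\infty$, so this limit belongs to $C$. Since $C$ is a closed convex cone containing $(0,1)$, it contains the epigraph of $f_k$. Conversely, let $(s,c)\in C$ be integer, and choose an integer $x$ with $g(x)$ finite. Then $g(x+jKs)\le g(x)+jKc$ for every positive integer $j$. Dividing by $jK$ and passing to the limit gives $f_k(s)\le c$. As $C$ is generated by integer vectors, it equals the epigraph of $f_k$.

By Lemma 2.1(c), $C$ is the projection of a cone $\{w\mid Aw\ge0,\ A'w=0\}$, where $A$ has $m$ rows. By Farkas's lemma, the dual cone of $C$ consists of the vectors $\gamma$ for which

$$(\gamma,0)=A^T\mu+A'^T\eta,\qquad\mu\ge0$$

is solvable. This dual cone is generated by the vectors $(-\chi,1)$, where $\chi$ ranges over the incidence vectors of perfect matchings. Fixing the last coordinate of $\gamma$ at $1$ and changing signs gives a linear model of the perfect matching polytope with $m$ inequalities. Hence $m\ge2^{\Omega(k)}$. ∎

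Thus the term $\ell_{LP}(C)$ cannot be omitted from Theorem 4.2(b). Neither can $\nu(f)$. For a function that is $0$ on a nonempty subset of $\{0,1\}^n$ and $+\infty$ elsewhere, $C$ is the vertical ray, while counting shows that most such functions need models of exponential length.

## 5. Summary

Table 1 collects the results for a rational piecewise-linear function of $n$ variables with $h=h(f)$.

| Model class | Existence | Least number of inequalities | Least length |
|---|---|---|---|
| Rational MIMM | If and only if (3.1) holds with $K=2^{4D^2h}$; can be tested on rational planes | Between $m_{LP}(C)$ and $m_{LP}(C)+O(n^2h)$ | Polynomially equivalent to $\nu(f)+\ell_{LP}(C)$ |
| SOS model | Always | At most $\operatorname{poly}(\nu(f))$ | Polynomially equivalent to $\nu(f)$ |
| MIMM with $\sqrt2$ | Always | $O(n^2h)$ | At most $\operatorname{poly}(\nu(f))$ |

Table 1: Existence and Size of Models

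The two bounds involving $n^2h$ are of the best possible order in the worst case. They remain valid for functions with infinitely many pieces and a description of height $h$, provided in the first row that a rational MIMM exists. The length equivalences have been proved only for finitely many pieces, and no matching lower bound on length is claimed for models with irrational coefficients.
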